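\documentclass{article}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bx}{\bm{x}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}_N}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
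\DeclareMathOperator{\Var}{Var}

\title{A complete asymptotic expansion of the relative entropy in\\ rank-one matrix estimation with groupwise heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behne and Reeves determined the relative entropy of the groupwise spiked matrix model up to an error $o(N)$. We replace this limit by an expansion to every order in $1/N$, and we give the constant term in closed form. The result covers arbitrary nonnegative matrices of signal-to-noise ratios and arbitrary nondegenerate sub-Gaussian priors, with or without side information. It requires the variational formula to have a unique nondegenerate maximizer. This condition holds at almost every signal strength, and it is necessary even for the remainder to stay bounded.

Above the recovery threshold, the constant term was previously known for a single group with a bounded asymmetric prior, and the symmetric case had been left open. We also prove that the overlap concentrates exponentially whenever the maximizer is unique. This identifies the limiting minimum mean-squared error of every factor and every block, observed or not.
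\end{abstract}

\section{Introduction}

The information-theoretic limits of spiked matrix models are usually described by a variational formula for the information per variable. Such a formula determines the total information only up to an error $o(N)$, where $N$ is the size of the problem. This paper computes that error to all orders for a model in which the noise level varies from block to block.

\paragraph{Groupwise spiked matrix model}
The model of \citet{BR} has $K$ unknown vectors $\bx_k\in\mathbb R^{n_k}$, which are observed through
\begin{align}\label{eq:model}
Y_{k\ell}=\sqrt{\frac{\lambda_{k\ell}}{N}}\,\bx_k\bx_\ell^\top+W_{k\ell},
\qquad Y_k=\sqrt{r_k}\,\bx_k+W_k,\qquad k,\ell=1,\dots,K.
\end{align}
All noise entries are independent standard Gaussians. The parameter $\theta=(r,\Lambda)$, where $\Lambda=(\lambda_{k\ell})$, has nonnegative entries, and any of them may vanish. Our object of study is the unnormalized relative entropy between the data and pure noise,
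\[
\KL(\theta)=D(\bbP_Y\,\|\,\bbP_W).
\]
The mutual information equals half the expected signal energy minus $\KL$, so an expansion of one gives an expansion of the other. The main theorem of \citet{BR} states that $\KL=N\cD+o(N)$ for an explicit $\cD$. Away from phase transitions, we prove that
\[
\KL=N\cD+c_0+\frac{c_1}{N}+\dots+\frac{c_p}{N^p}+O(N^{-p-1})\qquad\text{for every }p.
\]

\subsection{Applications}

\paragraph{PCA with heteroskedastic data}
In the model of \citet{Hong}, samples with different noise levels share one principal direction. With Gaussian factors, the priors are unbounded and symmetric, and $\Lambda+\Lambda^\top$ is indefinite. Each of these features puts the model outside the earlier results on corrections above the threshold. Section~\ref{sec:pca} gives its constant term in closed form.

\paragraph{Covariate assisted clustering}
The Gaussian contextual block model of \citet{DSMM} has a Rademacher group and a Gaussian group, and interactions within the second group are not observed. Theorem~\ref{thm:main} applies to this model. Theorem~\ref{thm:mmse} also gives the minimum mean-squared error (MMSE) of the unobserved block, for which the general results of \citet{BR} provide a lower bound.

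\subsection{Comparison with Prior Work}

The leading term was established for the spiked Wigner and Wishart models by \citet{BDM}, \citet{LM} and \citet{Mio}. \citet{BR} derived the groupwise formula from the matrix tensor product model of \citet{Ree}. Later work treats finite-rank tensors \citep{CMX} and general variance profiles \citep{GKKZ,RR}. These formulas describe the term of order $N$.

The closest earlier result is Theorem~2 of \citet{EKJ}. For one group with a bounded prior, it gives the constant term with error $O(N^{-1/2})$ wherever the limit is twice differentiable. Above the recovery threshold it requires an asymmetric prior, and the authors remark that the symmetric case seems to need a new approach. \citet{CCM} prove a central limit theorem for the overlaps under the same restrictions. For the rectangular model, \citet{EJ} obtain the constant term in a regime of weak signal, where the overlap vanishes. Theorem~\ref{thm:main} settles the symmetric case, allows any number of groups with any interaction pattern, and gives all orders. To our knowledge, the higher orders are new even for $K=1$.

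\citet{CI} prove that the overlap concentrates in $L^1$ at points where the limit is differentiable and the side information is strictly positive. Theorem~\ref{thm:mmse} gives exponential bounds and includes $r=0$.

Several of our tools are established ones. Like \citet{EKJ}, we use the interpolation of \citet{Gue} and the cavity method of \citet{Tal}, including Talagrand's decomposition of overlap fluctuations into three parts. \citet{BMRT} used the cavity method to expand overlap moments of the Sherrington--Kirkpatrick model at high temperature. Biasing the posterior by its overlap with a reference configuration goes back to \citet{FP}. Convexity of the relative entropy in the signal-to-noise ratios is known \citep{Ree,CMX}. Section~\ref{sec:outline} describes the additional ingredients.

\section{Fundamental Limits}

\begin{assumption}\label{as}
The number of groups $K$ is fixed, and $\beta^N_k:=n_k/N\to\beta_k\in(0,\infty)$. All entries of the signal are independent, and those of $\bx_k$ have law $P_k$. Each $P_k$ has second moment one, is not a point mass, and is sub-Gaussian: $\int e^{\alpha x^2}dP_k<\infty$ for some $\alpha>0$.
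\end{assumption}

The tail condition is stronger than the finite fourth moment assumed by \citet{BR}. It holds for all the priors in their examples.

Consider the scalar channel $y=\sqrt g\,x+w$, with $x\sim P_k$ and $w$ standard Gaussian. Let $D_k(g)=D(\bbP_y\|\bbP_w)$, and define the random variables $\sm_k(g)=\E[x\mid y]$ and $\sv_k(g)=\Var(x\mid y)$. Theorem~1 of \citet{BR}, which we use as an input, states that $\KL(\theta)/N$ converges for every $\theta$ to
\begin{align}\label{eq:BR}
\cD(\theta;\beta)=\max_{0\le q\le\beta}\ \inf_{\tilde r\ge0}
\Big\{\sum_k\beta_kD_k(r_k+\tilde r_k)+\tfrac12q^\top\Lambda q-\tfrac12\tilde r^\top q\Big\}.
\end{align}
It is convenient to eliminate the infimum. Put $S=\Lambda+\Lambda^\top$ and $q_k(g)=\beta_k\E[\sm_k(g_k)^2]$. For $g\in[0,\infty)^K$ let
\begin{align}\label{eq:F}
\cF(g)=\sum_k\beta_kD_k(g_k)+\tfrac12(r-g)^\top q(g)+\tfrac14q(g)^\top Sq(g).
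\end{align}
Lemma~\ref{lem:var} shows that $\cD=\max\cF$, and that uniqueness of the maximizer in \eqref{eq:BR} implies uniqueness for $\cF$. Given a maximizer $\gamma$ of $\cF$, write $q=q(\gamma)$ and define the diagonal matrices
\[
U=\diag\big(\beta_k\E[\sv_k^2]\big),\qquad
V=\diag\big(\beta_k\E[\sm_k^2\sv_k]\big),\qquad
\Omega=\diag\big(\beta_k\Var(\sm_k^2)\big),\qquad T=U-V,
\]
where $\sm_k$ and $\sv_k$ are evaluated at $\gamma_k$. The spectral radius $\rho$ of $US$ is at most one. We call $\theta$ \emph{regular} if $\cF$ has a unique maximizer and $\rho<1$. The second condition says that the Hessian of $\cF$ at $\gamma$ is nonsingular.

Join groups $k$ and $\ell$ by an edge when $S_{k\ell}>0$. A connected component of this graph is \emph{symmetric} if each of its groups has $r_k=0$ and a prior that is symmetric about zero. Let $\kappa$ be the number of symmetric components on which $q$ is nonzero.

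\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds.
\begin{enumerate}
\item[(a)] If $\theta$ is regular, there are smooth functions $c_0,c_1,\dots$ on a neighborhood of $\beta$ such that, for every integer $p\ge0$,
\begin{align}\label{eq:expansion}
\KL(\theta)=N\cD(\theta;\beta^N)+\sum_{j=0}^p\frac{c_j(\beta^N)}{N^j}+O(N^{-p-1}).
\end{align}
The constant term is
\begin{align}\label{eq:c0}
c_0=\kappa\log2+\tfrac14\log\det(I-US)-\tfrac12\log\det(I-TS)
+\tfrac14\tr\big[(\Omega+4V)S(I-US)^{-1}\big],
\end{align}
and both determinants are positive.
\item[(b)] If $\theta$ is not regular and $n_k=\beta_kN+O(1)$ for all $k$, then $\KL(\theta)-N\cD(\theta;\beta^N)\to+\infty$.
\end{enumerate}
\end{theorem}

The proof computes each $c_j$ from scalar-channel moments by a finite recursion and one integration over $[0,1]$. The next result shows that the exceptional parameters in part~(b) form a small set along every ray. This remains true when $r=0$ and $\Lambda$ is sparse.

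\begin{proposition}\label{prop:ae}
For every $(r,\Lambda)$, the set of $\tau>0$ for which $(r,\tau\Lambda)$ is regular is open and has full Lebesgue measure in $(0,\infty)$.
\end{proposition}

We now turn to estimation. The \emph{overlap} of two configurations is the vector $R(\bx,\bx')\in\mathbb R^K$ with entries $\bx_k^\top\bx'_k/N$. Let $R$ be the overlap between the signal and a posterior sample. Let $\widetilde R$ be obtained from $R$ by multiplying its restriction to each of the $\kappa$ components above by the sign of the sum of that restriction. At a regular point and for $0\le t\le1$, set
\begin{align}\label{eq:Sigma}
A_t=(I-tUS)^{-1},\qquad B_t=(I-tTS)^{-1},\qquad
\Sigma_t=2B_tT-A_tU+A_t(\Omega+4V)A_t^\top.
\end{align}

\begin{theorem}\label{thm:mmse}
Suppose that Assumption~\ref{as} holds and that $\cF$ has a unique maximizer.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there are $c,C>0$ such that $\bbP(\|\widetilde R-q\|>\eps)\le Ce^{-cN}$.
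\item[(b)] The normalized errors satisfy
\[
\frac{\E\|\bx_k-\E[\bx_k\mid Y]\|^2}{n_k}\to1-\frac{q_k}{\beta_k},\qquad
\frac{\E\|\bx_k\bx_\ell^\top-\E[\bx_k\bx_\ell^\top\mid Y]\|_F^2}{n_kn_\ell}\to1-\frac{q_kq_\ell}{\beta_k\beta_\ell},
\]
with two exceptions. The first limit is $1$ if $k$ lies in a symmetric component. The second is $1$ if $k$ and $\ell$ lie in different components, at least one of which is symmetric.
\item[(c)] If $\theta$ is regular, both errors have expansions to every order in $1/N$, with coefficients that are smooth in $\beta^N$. Moreover, $\sqrt N(\widetilde R-q^N)$ converges in law to $\mathcal N(0,\Sigma_1)$, where $q^N$ is the value of $q$ at $\beta^N$.
\end{enumerate}
\end{theorem}

When the overlaps are nonzero, Theorem~2 of \citet{BR} requires $r_k>0$ for the first limit and $S_{k\ell}>0$ for the second. Its authors suggest that these conditions are not necessary. Part~(b) confirms this and shows that exact sign symmetry is the only obstruction.

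Two special cases illustrate \eqref{eq:c0}. If $q=0$, then $V=\Omega=0$ and $\KL\to-\frac14\log\det(I-\diag(\beta)S)$ at every regular point. If $K=1$, the three matrix terms reduce to the first three terms in equation~(13) of \citet{EKJ}; their formula has a further term because they discard the diagonal of $Y$. The term $\kappa\log2$ accounts for the global signs that the data cannot reveal.

\subsection{Proof Outline}\label{sec:outline}

We connect $\theta$ to a product of scalar channels along the segment
\begin{align}\label{eq:path}
\theta_t=\big(r+(1-t)Sq,\ t\Lambda\big),\qquad0\le t\le1.
\end{align}
The remainder $\KL-N\cD$ is an integral over $t$ of second moments of $\sqrt N(R-q)$. The cavity method expands these moments once three difficulties have been resolved.

The first is to exclude large deviations of the overlap when $S$ is indefinite. We compare a bias of the posterior toward a given overlap with a small change of $\theta$. This shows that any overlap value of subexponential probability must be consistent with the directional derivatives of $\cD$ (Lemma~\ref{lem:tail}).

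The second is sign symmetry. For a symmetric model, a second cluster with overlap $-q$ appears as $t\to1$. We suppress that cluster by a factor $e^{-\sqrt N}$. The resulting measure is no longer a posterior, but it satisfies the same cavity equations, and the modification costs $\log2$ at $t=1$.

The third is to invert the cavity equations. They involve $I-tTS$, and $T$ can have entries of both signs. The bound $T\preceq U$ suffices for one group but not for an indefinite $S$. Lemma~\ref{lem:inv} supplies a complementary lower bound on $T$, valid for every prior.

The full proofs are in Appendix~\ref{app}.

\section{Finite-Size Correction for Heteroskedastic PCA}\label{sec:pca}

Consider the observations $Y_\ell=N^{-1/2}\bx_0\bx_\ell^\top+\sigma_\ell W_\ell$ for $\ell=1,\dots,L$, with standard Gaussian priors. After rescaling, this is \eqref{eq:model} with $r=0$ and a star-shaped graph, where $S_{0\ell}=\sigma_\ell^{-2}$. Put $\omega_\ell=\beta_0\beta_\ell/\sigma_\ell^4$ and $\omega=\sum_\ell\omega_\ell$.

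By Theorem~4 of \citet{BR} and its proof, the maximizer is unique. It is zero if $\omega\le1$. If $\omega>1$, it is determined by
\[
\sum_\ell\frac{\beta_\ell(\beta_0-q_0)}{\sigma_\ell^2(\sigma_\ell^2+q_0)}=1,\qquad 0<q_0<\beta_0,\qquad
q_\ell=\frac{\beta_\ell q_0}{\sigma_\ell^2+q_0}.
\]
Write $e_k=1-q_k/\beta_k$.

\begin{corollary}
This model is regular if and only if $\omega\ne1$. If $\omega<1$, then $c_0=-\frac14\log(1-\omega)$. If $\omega>1$, then $\rho^2=\sum_\ell\omega_\ell e_0^2e_\ell^2$ and
\[
c_0=\log2+\frac14\log(1-\rho^2)
-\frac12\log\Big(1-\sum_\ell\omega_\ell e_0e_\ell(2e_0-1)(2e_\ell-1)\Big)
+\frac{\sum_\ell\omega_\ell(e_0^2+e_\ell^2)-2\rho^2}{2(1-\rho^2)}.
\]
\end{corollary}

\begin{proof}
For a Gaussian prior, $\sv_k=e_k=1/(1+\gamma_k)$ and $\sm_k\sim\mathcal N(0,1-e_k)$. The diagonal entries of $U$, $T$ and $\Omega+4V$ are therefore $\beta_ke_k^2$, $\beta_ke_k(2e_k-1)$ and $2\beta_k(1-e_k^2)$.

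For a diagonal matrix $M$, the star structure gives $\det(I-MS)=1-M_0\sum_\ell M_\ell\sigma_\ell^{-4}$. This yields the formula for $\rho^2$, which equals $\omega$ when $\omega\le1$. When $\omega>1$, we have $SU\gamma<Sq=\gamma$ entrywise, so $\rho<1$. Finally, the diagonal of $S(I-US)^{-1}$ is that of $SUS/(1-\rho^2)$. Substitution in \eqref{eq:c0} completes the proof.
\end{proof}

For example, a single $N\times N$ block with signal-to-noise ratio $\lambda=\sigma_1^{-2}>1$ has
\[
\KL=N\cD+1+\frac14\log\frac{\lambda^2(\lambda+1)}{\lambda-1}+O(1/N).
\]

\section{Conclusion}

For sub-Gaussian priors, the relative entropy and the MMSE of the groupwise model have complete expansions at all regular parameters. At every other parameter, with group sizes $\beta_kN+O(1)$, the correction to the relative entropy diverges. We have not determined its exact order there. It also remains open whether the constant term \eqref{eq:c0} is valid under a fourth moment assumption alone.

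\appendix

\section{Proofs of Main Results}\label{app}

The letters $c,C$ denote positive constants that do not depend on $N$. A sequence of events is \emph{rare} if its probability is at most $Ce^{-cN}$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$. We write $P$ for the prior of the whole signal and set
\[
\cB=\{\bs:\|\bs_k\|^2\le2n_k\text{ for all }k\}.
\]
The event $\bx\notin\cB$ is rare. So is any fixed deviation, in the Wasserstein distance $W_2$, of the empirical law of $n_k$ i.i.d.\ sub-Gaussian vectors. Indeed, every $W_2$ ball contains a neighborhood defined by finitely many test functions of at most quadratic growth, and Cram\'er's bound applies to each of them.

\subsection{Replicas and the Variational Problem}

Write the data as $Y=\Phi(\bx)+W$ and let $\cK(\bs,\bs')=\langle\Phi(\bs),\Phi(\bs')\rangle$. For \eqref{eq:model}, $\cK=N(r^\top R+\frac12R^\top SR)$. The posterior is $\mu(d\bs)\propto e^{H(\bs)}P(d\bs)$, where
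\[
H(\bs)=\langle W,\Phi(\bs)\rangle+\cK(\bx,\bs)-\tfrac12\cK(\bs,\bs),
\qquad \KL=\E\log\int e^H\,dP.
\]
Let $\bx^0=\bx$, and let the \emph{replicas} $\bx^1,\bx^2,\dots$ be independent samples from $\mu$. Given $Y$, all of $\bx^0,\bx^1,\dots$ are i.i.d. In particular, each has marginal law $P$. Superscripts indicate arguments, as in $R^{ab}=R(\bx^a,\bx^b)$. We also write $\bar R=\sum_kR_k$ and $\bar q=\sum_kq_k$.

Given a weight $\chi(\bx,\bs)\in[\eta,1]$ with $\eta>0$, let $\nu$ denote expectation when $\bx^1,\bx^2,\dots$ are sampled instead from the measure proportional to $\chi(\bx,\bs)\mu(d\bs)$. For a nonnegative function $F$ of $\bx^0,\dots,\bx^n$,
\begin{align}\label{eq:dom}
\nu(F)\le\eta^{-n}\E F.
\end{align}
Suppose the signal-to-noise ratios of the individual observations are nonnegative affine functions of $s\in[0,1]$. Gaussian integration by parts gives the standard identities
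\begin{align}
\frac d{ds}\E\log\int\chi e^H\,dP&=\nu\big(\dot\cK^{01}-\tfrac12\dot\cK^{12}\big),\label{eq:d1}\\
\frac d{ds}\nu(F)&=\nu(F\,\cL_n\dot\cK),\label{eq:d2}
\end{align}
where, for a symmetric array $X$,
\[
\cL_nX=\sum_{0\le a<b\le n}X^{ab}-n\sum_{a=0}^nX^{a,n+1}+\frac{n(n+1)}2X^{n+1,n+2}.
\]
The diagonal terms produced by the noise cancel against $-\frac12\dot\cK(\bs,\bs)$, and the terms with index $0$ come from $\dot\cK(\bx,\bs)$. The computation is conditional on $\bx$ and does not use Bayes' rule, so it applies to every $\chi$. The coefficients of $\cL_n$ sum to zero. Our test functions are bounded by a polynomial times $\exp(\alpha\sum_a(x_i^a)^2)$ with $\alpha$ small, and for these \eqref{eq:dom} and H\"older's inequality justify the differentiation.

When $\chi=1$, the first two derivatives of $\KL$ are
\[
\tfrac12\E\dot\cK^{01}\qquad\text{and}\qquad
\tfrac18\E\big(\dot\cK^{01}-\dot\cK^{03}-\dot\cK^{12}+\dot\cK^{23}\big)^2.
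\]
Thus $\KL$ is convex in $\theta$. Applied to the scalar channel, the same identities show that all replica moments are smooth on $[0,\infty)$, that $2D_k'=\E\sm_k^2$, and that $2D_k''=\E\sv_k^2>0$. Hence $q_k(g)$ increases strictly with $g_k$, and its limit is $\beta_k$.

\begin{lemma}\label{lem:var}
We have $\cD=\max\cF$, and $g\mapsto q(g)$ maps maximizers of $\cF$ injectively to maximizers in \eqref{eq:BR}. Every maximizer $\gamma$ satisfies $\gamma=r+Sq$ and $\rho\le1$. For $t<1$, the point $\theta_t$ of \eqref{eq:path} is regular and has maximizer $\gamma$. Regularity is an open condition on $(\theta,\beta)$, and $\gamma$ is smooth on the regular set.
\end{lemma}

\begin{proof}
The gradient of $\cF$ is $\frac12U(g)(r+Sq(g)-g)$, where $U(g)$ is $U$ evaluated at $g$. Its $k$th entry is nonnegative at $g_k=0$ and negative for $g_k>r_k+(S\beta)_k$. So the maximum is attained, and only at solutions of $g=r+Sq(g)$. These satisfy $g\ge r$.

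If $q=q(g)$ with $g\ge r$, the infimum in \eqref{eq:BR} is attained at $\tilde r=g-r$ and equals $\cF(g)$. Raising a coordinate $q_k<q_k(r)$ to $q_k(r)$ does not decrease the objective. By concavity of the infimum term, the value at $q_k=\beta_k$ is at most its limit from below. This proves the first sentence of the lemma.

The Hessian at $\gamma$ is $\frac12(USU-U)$. Testing it on a nonnegative Perron vector of $SU$ gives $\rho\le1$. The potential at $\theta_t$ is $t\cF+(1-t)\cF_0$, where $\cF_0$ has parameter $(\gamma,0)$ and is maximized only at $\gamma$. The corresponding spectral radius is $t\rho$.

Finally, maximizers at parameters near a regular point are close to $\gamma$ and solve the fixed point equation. Its Jacobian $I-SU$ is invertible, so the implicit function theorem applies, after a smooth extension of $q(\cdot)$ across the boundary if needed.
\end{proof}

Distinct components are independent. The quantities $\KL$, $\cD$ and $c_0$ add over them, and $\theta$ is regular exactly when each component is. A component with $S=0$ is a single group of i.i.d.\ scalar channels, for which all our claims are elementary. \emph{We therefore assume that the graph is connected and $S\ne0$.}

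If $q_\ell>0$ and $S_{k\ell}>0$, then $\gamma_k>0$ and hence $q_k>0$. This leaves three cases:
\[
\text{(I) }q=0;\qquad\text{(II) all }q_k>0,\text{ not symmetric};\qquad\text{(III) all }q_k>0,\text{ symmetric}.
\]

\subsection{Exponential Concentration of the Overlap}

\begin{lemma}\label{lem:stab}
Let $E_N$ be events determined by $\bx^0,\dots,\bx^n$ that are rare under $\theta$. There is $\delta>0$ such that they are rare uniformly over all parameters within $\delta$ of $\theta$. This remains true if, in addition, the values of $\lambda$ and $r$ for the observations involving one coordinate $x_i$ are replaced by arbitrary numbers below a fixed bound.
\end{lemma}

\begin{proof}
Realize the two models with the same signal and noise, and use primes for the second. Let $\cB_\delta=\cB\cap\{\sigma_i^2\le\delta N\}$. Outside a rare event, $\bx\in\cB_\delta$, $\mu(\cB_\delta)\ge\frac12$, and all of $\|W_{k\ell}\|_{\rm op}$ and $\|W_k\|$ are at most $C\sqrt N$. Then $|H'-H|\le C\sqrt\delta N$ on $\cB_\delta$, with $C$ independent of $\delta$. Consequently,
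\begin{align}\label{eq:density}
d\mu'/d\mu\le2e^{2C\sqrt\delta N}\quad\text{on }\cB_\delta.
\end{align}
Each replica of the second model has law $P$, so it leaves $\cB_\delta$ only on a rare event. Hence
\[
\bbP'(E_N)\le2^ne^{2nC\sqrt\delta N}\bbP(E_N)+C_\delta e^{-c_\delta N},
\]
and it suffices to take $\delta$ small.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose the maximizer is unique. Let $\dot\theta=(\dot r,\dot\Lambda)$ be a direction such that $\theta+\delta\dot\theta\ge0$ for small $\delta>0$, and put $\zeta(R)=\dot r^\top R+R^\top\dot\Lambda R$. For every $\eps>0$, the event $\zeta(R^{01})>\zeta(q)+\eps$ is rare.
\end{lemma}

\begin{proof}
For small $h,\tau\ge0$, define
\[
G(h,\tau)=\frac1N\log\int_\cB\exp\big\{H_{\theta+\tau\dot\theta}(\bs)+Nh\,\zeta(R(\bx,\bs))\big\}P(d\bs),
\qquad\phi(h,\tau)=\E[G(h,\tau)\one_\cB(\bx)].
\]

\emph{Step 1: every fixed deviation of $G(h,\tau)$ from $\phi(h,\tau)$ is rare.}
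For $\bx\in\cB$, the function $G$ is $C/\sqrt N$-Lipschitz in the noise, so Gaussian concentration applies. Its average over the noise is bounded and $C/\sqrt N$-Lipschitz in $\bx\in\cB$. That average is also invariant under permutations within groups, so it is $C$-Lipschitz in the empirical laws of the groups with respect to $W_2$. Fixed deviations of these laws are rare.

\emph{Step 2: $\phi(0,\tau)\to\cD(\theta+\tau\dot\theta)$.}
Let $Z=\int e^HdP$ at this parameter. Then $G(0,\tau)-N^{-1}\log Z=N^{-1}\log\mu(\cB)$, which tends to zero in probability. By \eqref{eq:BR}, it is enough to check that $G\one_\cB(\bx)$ and $N^{-1}\log Z$ are bounded in $L^2$. For the first, use the operator norms of the noise. For the second, use $\log Z\ge\int H\,dP$ for the lower bound and $\E[Ze^{-H(\bx)}]=1$ for the upper bound.

\emph{Step 3: comparison.}
Let
\[
b=\inf\{a:\text{the event }\zeta(R^{01})>a\text{ is rare}\}.
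\]
This number is finite because overlaps are bounded on $\cB$. Fix $\eps>0$. Along a subsequence, the event $\{\zeta(R^{01})>b-\eps,\ \bx^1\in\cB\}$ has probability $p_N=e^{-o(N)}$. With probability at least $p_N/2$, its conditional probability given $(\bx,W)$ is at least $p_N/2$. In that case $G(\delta,0)\ge G(0,0)+\delta(b-\eps)-o(1)$. Step~1 then gives, along the subsequence,
\begin{align}\label{eq:gain}
\phi(\delta,0)\ge\phi(0,0)+\delta(b-\eps)-o(1).
\end{align}

Now trade the bias for a change of parameter. The computation behind \eqref{eq:d1} gives
\[
\frac d{d\tau}\phi(\delta-\tau,\tau)=-\frac12\E\big[\one_\cB(\bx)\langle\zeta(R^{12})\rangle_\tau\big],
\]
where $\langle\cdot\rangle_\tau$ is the Gibbs average associated with $G(\delta-\tau,\tau)$. As in \eqref{eq:density}, outside a rare event this Gibbs measure has density at most $2e^{C\sqrt\delta N}$ with respect to the posterior at $\theta$, for all $\tau\le\delta$. Under $\theta$, the overlap $R^{12}$ has the same law as $R^{01}$, so $\zeta(R^{12})>b+\eps$ is rare. For small $\delta$, the derivative is therefore at least $-\frac12(b+\eps)-o(1)$, uniformly in $\tau$.

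Integrating over $[0,\delta]$ and using \eqref{eq:gain} and Step~2, we obtain
\[
\cD(\theta+\delta\dot\theta)-\cD(\theta)\ge\tfrac\delta2(b-3\eps).
\]
By \eqref{eq:F}, the left side is at most $\frac\delta2\zeta(q(\gamma_\delta))$, where $\gamma_\delta$ is a maximizer at $\theta+\delta\dot\theta$. Uniqueness implies that $\gamma_\delta\to\gamma$ as $\delta\to0$. Thus $b\le\zeta(q)+3\eps$ for every $\eps>0$.
\end{proof}

\begin{lemma}\label{lem:sign}
Suppose the maximizer is unique, and let $\eps>0$. In cases (I) and (II), the event $\|R^{01}-q\|>\eps$ is rare. In case (III), the following events are rare:
\begin{align}\label{eq:rare}
\big\{\min\nolimits_\pm\|R^{01}\pm q\|>\eps\big\},\qquad
\big\{\bar R^{01}>0,\ \bar R^{02}>0,\ \bar R^{12}\le0\big\}.
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tail} to $\zeta=R_k^2$ for each $k$, and to $\zeta=-R_kR_\ell$ for each edge, including loops. Outside a rare event, $R_k^2\le q_k^2+\eps$ for all $k$ and $R_kR_\ell\ge q_kq_\ell-\eps$ on all edges. By connectedness, the first event in \eqref{eq:rare} is rare in all three cases. This settles case (I). If some $r_k>0$, the additional choice $\zeta=-R_k$ settles case (II).

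\emph{Replication.}
The remaining claims use a counting inequality familiar from extremal graph theory. Let $E$ be an event concerning $n$ of the configurations $\bx^a$, and take $n$ disjoint blocks of $J$ replicas each. The probability that $E$ holds for all $J^n$ choices of one replica per block is at least $\bbP(E)^{J^n}$. This follows from Jensen's inequality, applied once in each coordinate and once in $Y$.

Suppose that $E$ prescribes the signs of some of the $\bar R^{ab}$ and is not rare. Then the replicated event is not rare either. For arbitrarily large $N$ it therefore contains an outcome in which all replicas lie in $\cB$ and all distinct pairs satisfy $\big||\bar R|-\bar q\big|\le\eps$. The outcome can be chosen to avoid any further rare event.

Let $\bm u_a$ be the average of block $a$ divided by $\sqrt N$. Then $\|\bm u_a\|^2\le\bar q+\eps+C/J$. If the prescribed sign of $\bar R^{ab}$ is $s_{ab}$, with zero counted as negative, it follows that
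\begin{align}\label{eq:align}
s_{ab}\,\bm u_a^\top\bm u_b\ge\bar q-\eps,\qquad
\|\bm u_a-s_{ab}\bm u_b\|^2\le4\eps+2C/J.
\end{align}
For the second event in \eqref{eq:rare}, this makes $\bm u_1$ close to $\bm u_0$, $\bm u_0$ close to $\bm u_2$, and $\bm u_2$ close to $-\bm u_1$. Thus $\bm u_1$ is small. For small $\eps$ and large $J$, this contradicts $\bm u_0^\top\bm u_1\ge\bar q-\eps$. Case (III) follows.

\emph{Case (II) with $r=0$.}
Some $P_k$ is asymmetric. We construct a randomized estimator $\hat\bx$ such that, outside a rare event,
\begin{align}\label{eq:est}
\|\hat\bx\|^2\le CN,\qquad\hat\bx^\top\bx\ge cN.
\end{align}
Using fresh Gaussian noise $\widetilde W$, split the data into
\[
Y'=\sqrt{1-\delta}\,Y+\sqrt\delta\,\widetilde W,\qquad
Y''=\sqrt\delta\,Y-\sqrt{1-\delta}\,\widetilde W.
\]
These are independent given $\bx$ and have parameters $(1-\delta)\Lambda$ and $\delta\Lambda$. Let $\bs$ be a posterior sample given $Y'$. By Lemma~\ref{lem:stab}, we can fix $\delta$ so that $R(\bx,\bs)$ is within $\frac12\min_jq_j$ of $\pm q$ outside a rare event.

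Choose $\ell$ with $S_{k\ell}>0$. After transposing a block if necessary, assume $\lambda_{k\ell}>0$. Then
\[
\frac{Y''_{k\ell}\bs_\ell}{\|\bs_\ell\|}=a\,\bx_k+\bm w,\qquad
a=\sqrt{\frac{\delta\lambda_{k\ell}}N}\,\frac{\bx_\ell^\top\bs_\ell}{\|\bs_\ell\|},
\]
where $\bm w$ is standard Gaussian and independent of $(\bx,\bs)$. Outside a rare event, $|a|$ lies in a fixed compact interval $\mathcal I\subset(0,\infty)$, and $a$ has the sign of $\bar R(\bx,\bs)$.

Let $\pi_a$ be the law of $ax+w$, with $x\sim P_k$ and $w$ an independent standard Gaussian. The families $\{\pi_a:a\in\mathcal I\}$ and $\{\pi_{-a}:a\in\mathcal I\}$ are compact in $W_2$. They are also disjoint: equality of second moments would force equal $|a|$, and characteristic functions would then show that $P_k$ is symmetric. Outside a rare event, the empirical law of $a\bx_k+\bm w$ is as close to $\pi_a$ as we wish. Choosing the nearer family thus recovers the sign of $a$, and multiplying $\bs$ by this sign gives \eqref{eq:est}.

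Since $\hat\bx$ depends only on $Y$ and independent randomness, \eqref{eq:est} also holds with any replica in place of $\bx$. If $\bar R^{01}\le0$ were not rare, \eqref{eq:align} would give
\[
2c\le N^{-1/2}\hat\bx^\top(\bm u_0+\bm u_1)\le C(\eps+1/J)^{1/2}.
\]
This is false for small $\eps$ and large $J$.
\end{proof}

\subsection{Invertibility}

\begin{lemma}\label{lem:inv}
At a regular point, $I-tUS$ and $I-tTS$ have positive determinant for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
The claim for $I-tUS$ follows from $\rho<1$. For the other matrix, we first show that
\begin{align}\label{eq:scalar}
q_k+\gamma_kT_k>0\qquad\text{whenever }q_k>0.
\end{align}
We may assume $\gamma_k>0$, and we drop the index $k$. Let $\pi$ be the density of the scalar output $y$, and let $\psi=\pi'/\pi=\sqrt\gamma\,\sm-y$. As functions of $y$, we have $\sm'=\sqrt\gamma\,\sv$ and $\psi'=\gamma\sv-1$. Integration by parts gives $\E[(\sm^2\psi)']=-\E[\sm^2\psi^2]$. Therefore
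\[
\E[(\sm'+\sm\psi)^2]=\E[(\sm')^2]-\E[\sm^2\psi']
=\gamma\E[\sv^2]-\gamma\E[\sm^2\sv]+\E[\sm^2]=\frac{q+\gamma T}{\beta}.
\]
If the left side vanished, the integrable function $\sm\pi$ would be constant, and hence zero. This would contradict $q>0$, so \eqref{eq:scalar} holds.

Suppose now that $z=tTSz$. Then $z=z_++z_-$, where $z_+$ and $z_-$ are supported on $\{T_k>0\}$ and $\{T_k<0\}$ respectively. By the symmetry of $S$,
\begin{align}\label{eq:split}
\sum_{T_k\ne0}\frac{z_k^2}{|T_k|}=t(z_+-z_-)^\top S(z_++z_-)
=t\big(z_+^\top Sz_+-z_-^\top Sz_-\big).
\end{align}
The matrix $U^{1/2}SU^{1/2}$ has norm $\rho$, and $T_k\le U_k$. Hence
\[
z_+^\top Sz_+\le\rho\sum_{T_k>0}z_k^2/T_k.
\]
If $T_k<0$, then $V_k>0$ and so $q_k>0$. Using $2|z_kz_\ell|\le z_k^2q_\ell/q_k+z_\ell^2q_k/q_\ell$ and $Sq\le\gamma$, we get
\[
|z_-^\top Sz_-|\le\sum_{T_k<0}z_k^2\,\gamma_k/q_k.
\]
In this sum, $\gamma_k/q_k<1/|T_k|$ by \eqref{eq:scalar}. The two bounds contradict \eqref{eq:split} unless $z=0$. Thus the determinant never vanishes, and it is positive by continuity in $t$.
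\end{proof}

\subsection{The Cavity Expansion}\label{sec:cavity}

In this subsection and the next, $\theta$ is regular, and $\gamma,q,U,V,\Omega,\theta_t$ are evaluated at $\beta^N$. For large $N$, the case (I), (II) or (III) is the same as at $\beta$. In case (I), this is because zero remains a fixed point and the fixed point is locally unique. All estimates below are uniform in the interpolation parameters.

Set $\eta=e^{-\sqrt N}$. In cases (I) and (II), take $\chi=1$. In case (III), take $\chi(\bx,\bs)=1$ if $\bx^\top\bs>0$, and $\chi(\bx,\bs)=\eta$ otherwise. Let $\nu_t$ be the weighted expectation at $\theta_t$, and put $Q=R-q$.

\paragraph{The cavity model}
Write $k(j)$ for the group of coordinate $j$, and put $f_j=q_{k(j)}/\beta^N_{k(j)}$. Fix a coordinate $i$ in group $k$, and let $e_k$ be the $k$th basis vector. Define
\[
y^{ab}=x_i^ax_i^b-f_i,\qquad Q_-^{ab}=Q^{ab}-y^{ab}e_k/N,
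\]
so that $Q_-$ does not involve coordinate $i$.

Starting from $\theta_t$, multiply the signal-to-noise ratio of every matrix entry in row or column $i$ by $s\in[0,1]$. Let $S'_{jj'}$ be $tS_{k(j)k(j')}/N$, with an extra factor $s$ if $i\in\{j,j'\}$. Give coordinate $j$ side information of strength $\gamma_{k(j)}-\sum_{j'}S'_{jj'}f_{j'}$, which is at least $r_{k(j)}$. Up to an additive constant, the $s$-derivative of the resulting kernel is
\begin{align}\label{eq:Kdot}
\dot\cK^{ab}=t\,y^{ab}(SQ_-^{ab})_k+\frac{tS_{kk}}{2N}(y^{ab})^2.
\end{align}
Let $\nu_{t,s}$ be the weighted expectation in this model, with coordinate $i$ omitted from the inner product that defines $\chi$. Under $\nu_{t,0}$, the variables $(x_i^a)_{a\ge0}$ are independent of all other coordinates. They are the signal and replicas of the scalar channel of strength $\gamma_k$.

\begin{lemma}\label{lem:good}
Fix $n$, and let $\Xi=\sum_{a=0}^n(x_i^a)^2$. Let $\cG_\eps$ be the event that $\|Q_-^{ab}\|\le\eps$ and $|y^{ab}|\le\eps N$ for all $0\le a<b\le n+2$. There is $\alpha>0$ such that, for every $\eps>0$ and every polynomial $h$ in these variables, both
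\[
\nu_{t,s}\big(|h|\,e^{2\alpha\Xi}\one_{\cG_\eps^c}\big)
\qquad\text{and}\qquad\nu_{t,1}(h)-\nu_t(h)
\]
are negligible.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:sign} applies at each point of the limiting segment with $t>0$, and Cram\'er's bound applies at $t=0$. By Lemma~\ref{lem:stab} and compactness, the events listed in Lemma~\ref{lem:sign} for the case at hand are rare uniformly over the unweighted cavity models. So is the event $|y^{ab}|>\eps N$.

In particular, the two versions of $\chi$ differ only on a rare event. Since $\eta^{-1}=e^{o(N)}$, this proves the second assertion. For the first, we claim that
\begin{align}\label{eq:bad}
\nu_{t,s}(\cG_\eps^c)\le C_\eps\eta^{1/4}.
\end{align}
This is immediate in cases (I) and (II).

In case (III), let $\bar R_-$ be $\bar R$ with coordinate $i$ omitted. By \eqref{eq:dom} and \eqref{eq:rare}, it suffices to bound $\nu_{t,s}(\bar R_-^{01}\le0)$. Define the $Y$-measurable set
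\[
\cT=\big\{\bs:\mu(\bar R_-(\bs,\cdot)>0)\le\sqrt\eta\big\}.
\]
The definition of $\chi$ gives $\nu_{t,s}(\bar R_-^{01}\le0)\le\sqrt\eta+\E\mu(\cT)$. The kernel $\bar R_-$ is positive semidefinite, and outside a rare event $\bar R_-^{01}\le-\bar q/2+2\bar q\,\one\{\bar R_-^{01}>0\}$. Hence
\[
0\le\E\big[\bar R_-^{01}\one_\cT(\bx^0)\one_\cT(\bx^1)\big]
\le-\tfrac{\bar q}2\E[\mu(\cT)^2]+2\bar q\sqrt\eta+Ce^{-cN}.
\]
Thus $\E\mu(\cT)\le C\eta^{1/4}$, which proves \eqref{eq:bad}.

Let $X=|h|e^{2\alpha\Xi}$ and $m=16(n+2)$. If $\alpha$ is small, depending only on $n$ and the priors, then $\E X^m\le C$. H\"older's inequality, \eqref{eq:dom} and \eqref{eq:bad} give $\nu_{t,s}(X\one_{\cG_\eps^c})\le C_\eps\eta^{-1/16}\eta^{1/8}$, which is negligible.
\end{proof}

\paragraph{Remainders}
Assign order $0$ to each $y^{ab}$, order $1$ to each entry of $Q^{ab}$ or $Q_-^{ab}$ (always with $a\ne b$), and order $2$ to $1/N$. The order of a monomial is the sum of the orders of its factors. For even $p\ge2$, put
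\[
\Delta_p=N^{-p/2}+\nu_t\big(\|Q^{01}\|^p+\|Q^{12}\|^p\big).
\]

\begin{lemma}\label{lem:rem}
Every monomial $h$ of order greater than $p$ satisfies $\nu_{t,s}(|h|)=o(\Delta_p)$.
\end{lemma}

\begin{proof}
Let $F$ be either $1$ or $\|Q_-^{ab}\|^p$. Choose $n$ larger than $a$, $b$ and every replica index in $h$. Define
\[
\Psi(s)=\nu_{t,s}\big(Fe^{\alpha(2-s)\Xi}\big).
\]
By \eqref{eq:d2}, $\Psi'(s)$ is obtained by inserting the factor $\cL_n\dot\cK-\alpha\Xi$. On $\cG_\eps$, equation \eqref{eq:Kdot} gives
\begin{align}\label{eq:Lbound}
|\cL_n\dot\cK|\le C\eps\big(1+\Xi+(x_i^{n+1})^2+(x_i^{n+2})^2\big),
\end{align}
with $C$ independent of $\eps$. The contribution of $\cG_\eps^c$ is negligible by Lemma~\ref{lem:good}.

Given $(\bx,W)$, the replicas $n,n+1,n+2$ are i.i.d., and none of them appears in $F$. Increasing functions of one random variable are positively correlated. Under the expectation with weight $Fe^{\alpha(2-s)\Xi}$, each of the last two squares in \eqref{eq:Lbound} can therefore be bounded by $(x_i^n)^2\le\Xi$. If $3C\eps\le\alpha$, we conclude that $\Psi'\le C\eps\Psi$ up to a negligible term. Gr\"onwall's inequality and independence at $s=0$ give
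\begin{align}\label{eq:gron}
\nu_{t,s}(Fe^{\alpha\Xi})\le C\nu_{t,0}(F)+\text{negligible}.
\end{align}

Using \eqref{eq:d2}, \eqref{eq:Lbound} and \eqref{eq:gron} once more, we get
\[
|\nu_{t,1}(F)-\nu_{t,0}(F)|\le C\eps\,\nu_{t,0}(F)+\text{negligible}.
\]
For small $\eps$, we may thus replace $\nu_{t,0}$ by $\nu_{t,1}$ in \eqref{eq:gron}. Since $Q_-=Q-ye_k/N$, this yields
\[
\nu_{t,s}(e^{\alpha\Xi})\le C,\qquad
\nu_{t,s}\big(\|Q_-^{ab}\|^pe^{\alpha\Xi}\big)\le C\Delta_p.
\]
For large $N$, on $\cG_\eps$ a monomial of order greater than $p$ is at most
\[
C\eps\,e^{\alpha\Xi}\Big(N^{-p/2}+\sum_{a<b<n}\|Q_-^{ab}\|^p\Big).
\]
The complement contributes a negligible amount, and $\eps$ is arbitrary.
\end{proof}

\paragraph{The recursion}
Let $\cP_d$ be the set of polynomials in $1/N$ and the entries of the $Q^{ab}$ whose monomials all have order at least $d$. Their coefficients may be smooth functions of $(t,\beta^N)$.

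\begin{lemma}\label{lem:rec}
Fix an even $p\ge2$. For every monomial $h$ of degree $d\ge1$ in the entries of the $Q^{ab}$,
\begin{align}\label{eq:rec}
\nu_t(h)=N^{-1}\nu_t(h^\downarrow)+\nu_t(h^\uparrow)+o(\Delta_p).
\end{align}
Here $h^\downarrow$ is homogeneous of degree $d-2$ in these entries (zero if $d=1$), and $h^\uparrow\in\cP_{d+1}$. If $h=Q_k^{ab}\varphi(Q^{ab})$, we may take $h^\downarrow=(\Sigma_t\nabla\varphi)_k$.
\end{lemma}

\begin{proof}
\emph{Step 1: moving between the two models.}
Consider a polynomial in $Q$, $y$ and $1/N$. Replace $\nu_t$ by $\nu_{t,1}$, substitute $Q=Q_-+ye_k/N$, and apply Taylor's formula in $s$ at zero. Replacing a factor $Q$ by $ye_k/N$ raises the order by one. By \eqref{eq:d2} and \eqref{eq:Kdot}, each derivative in $s$ raises it by at least one. The Taylor remainder after $p+1$ derivatives is therefore $o(\Delta_p)$ by Lemma~\ref{lem:rem}. At $s=0$, the factors $y$ integrate to smooth coefficients.

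In particular, for $h\in\cP_d$ there is $h_1\in\cP_{d+1}$ such that $\nu_t(h)=\nu_{t,0}((h+h_1)(Q_-))+o(\Delta_p)$. Downward induction on $d$, starting from $d>p$, inverts this relation:
\begin{align}\label{eq:back}
\nu_{t,0}(h(Q_-))=\nu_t(h+h_2)+o(\Delta_p)\qquad\text{for some }h_2\in\cP_{d+1}.
\end{align}

\emph{Step 2: a linear system.}
Let $\varphi$ be homogeneous of degree $d-1$ in the $Q^{ab}$ with $a,b\le n$. Define the vectors
\[
X^{ab}=\nu_t(Q^{ab}\varphi),\qquad G^{ab}=N^{-1}\nu_t(\nabla_{Q^{ab}}\varphi),
\]
which are symmetric in $a,b$. Write $\simeq$ for entrywise equality up to $o(\Delta_p)$ and the $\nu_t$-expectation of an element of $\cP_{d+1}$.

By symmetry among the coordinates of a group, $X_k^{ab}=\beta_k^N\nu_t(y^{ab}\varphi)$. In the scalar channel, $\nu_{t,0}(y^{ab})=0$ and
\[
\beta_k^N\nu_{t,0}(y^{ab}y^{a'b'})
=\Omega_k+|\{a,b\}\cap\{a',b'\}|\,V_k+\one\big\{\{a,b\}=\{a',b'\}\big\}\,U_k.
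\]
Apply Step~1 to $y^{ab}\varphi$ for $a<b\le n+2$. The term of order $d-1$ vanishes. The terms of order $d$ come from one replacement of $Q$ by $ye_k/N$, or from one use of the first term in \eqref{eq:Kdot}. After applying \eqref{eq:back}, we obtain
\begin{align}\label{eq:system}
X^{ab}\simeq U(tSX^{ab}+G^{ab})
+V\sum_{e\in\{a,b\}}\Big(tSM^e+\sum_{b'\ne e}G^{eb'}\Big)
+\Omega\Big(tS\,\cL_{n+2}X+\sum_{a'<b'}G^{a'b'}\Big),
\end{align}
where
\[
M^e=\sum_{b'\le n+2,\ b'\ne e}X^{eb'}-(n+2)X^{e,n+3}.
\]

\emph{Step 3: solving the system.}
Replicas with index greater than $n$ are exchangeable and do not appear in $\varphi$. Denote any such index by $*$, with $**$ standing for two distinct ones. For distinct $a,b\le n$, put
\[
Z^{ab}=X^{ab}-X^{a*}-X^{b*}+X^{**},\qquad Z^a=X^{a*}-X^{**},\qquad Z=X^{**}.
\]
With all sums taken over $\{0,\dots,n\}$, direct substitution gives
\[
M^a=\sum_{b\ne a}(Z^{ab}+Z^b),\qquad M^*=\sum_bZ^b,\qquad
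\cL_{n+2}X=\sum_{a<b}Z^{ab}.
\]
Taking the corresponding differences in \eqref{eq:system} produces the triangular system
\begin{align*}
(I-tUS)Z^{ab}&\simeq UG^{ab},\\
(I-tTS)Z^a&\simeq V\sum_{b\ne a}(G^{ab}+tSZ^{ab}),\\
(I-tUS)Z&\simeq2tVS\sum_aZ^a+\Omega\sum_{a<b}(G^{ab}+tSZ^{ab}).
\end{align*}
By Lemma~\ref{lem:inv}, it can be solved with smooth coefficients. Since $X^{ab}=Z^{ab}+Z^a+Z^b+Z$, this proves \eqref{eq:rec}.

Suppose finally that $\varphi$ depends only on $Q^{ab}$. Write $A=A_t$, $B=B_t$ and $G=G^{ab}$. Using $I+tSAU=A^\top$, the solution is
\[
Z^{ab}\simeq AUG,\qquad Z^a\simeq Z^b\simeq BVA^\top G,\qquad
Z\simeq A(4tVSBV+\Omega)A^\top G.
\]
The resolvent identities $tAVSB=A-B$ and $BVA^\top=AU-BT$ then give $X^{ab}\simeq\Sigma_tG$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\emph{Moments.}
Apply \eqref{eq:rec} with $d=p$ to the monomials of $\|Q^{01}\|^p+\|Q^{12}\|^p$. H\"older's inequality and Lemmas~\ref{lem:good} and~\ref{lem:rem} give
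\[
\Delta_p\le CN^{-1}\Delta_p^{1-2/p}+o(\Delta_p).
\]
Since $\Delta_p$ is finite, it follows that $\Delta_p=O(N^{-p/2})$ for every even $p$.

Now iterate \eqref{eq:rec}, discarding terms of order greater than $p$. Each step either raises the order, or preserves the order and lowers the degree in $Q$ by two. The iteration therefore terminates, and only powers of $1/N$ remain. For every polynomial $h$ in the overlaps, we obtain
\begin{align}\label{eq:moments}
\nu_t(h)=\sum_{j\le p/2}a_j(t,\beta^N)N^{-j}+o(N^{-p/2})
\end{align}
uniformly in $t$, with smooth coefficients $a_j$. No operation lowers the order, and $p$ only determines where we truncate. The coefficients thus do not depend on $p$. The last assertion of Lemma~\ref{lem:rec} identifies the first coefficient of the second moments:
\begin{align}\label{eq:second}
N\nu_t\big(Q^{ab}(Q^{ab})^\top\big)=\Sigma_t+O(1/N).
\end{align}

\emph{Integration.}
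Let $\psi(t)=\E\log\int\chi e^H dP$ at $\theta_t$. The kernel there is $N\gamma^\top R+\frac{Nt}2(Q^\top SQ-q^\top Sq)$. By \eqref{eq:d1},
\begin{align}\label{eq:sumrule}
\psi(1)=\psi(0)-\frac N4q^\top Sq
+N\int_0^1\nu_t\Big(\tfrac12(Q^{01})^\top SQ^{01}-\tfrac14(Q^{12})^\top SQ^{12}\Big)\,dt.
\end{align}

The difference $\psi(t)-\KL(\theta_t)=\E\log\int\chi\,d\mu$ vanishes in cases (I) and (II). In case (III) at $t=0$, Jensen's inequality places it between $-\sqrt N\,\bbP(\bar R^{01}\le0)$ and zero, so it is negligible. At $t=1$, the posterior is invariant under $\bs\mapsto-\bs$, so
\begin{align}\label{eq:half}
\int\chi\,d\mu=\frac{1+\eta}2-\frac{1-\eta}2\,\mu(\bx^\top\bs=0).
\end{align}
This quantity is at least $\eta$, and the event $\bar R^{01}=0$ is rare. Up to negligible errors, we therefore have in all cases
\[
\psi(0)=\sum_kn_kD_k(\gamma_k),\qquad\psi(1)=\KL(\theta)-\kappa\log2.
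\]
The fixed point equation gives $\sum_kn_kD_k(\gamma_k)-\frac N4q^\top Sq=N\cD(\theta;\beta^N)$. Inserting \eqref{eq:moments} in \eqref{eq:sumrule} proves \eqref{eq:expansion}. By \eqref{eq:second},
\[
c_0=\kappa\log2+\frac14\int_0^1\tr(S\Sigma_t)\,dt.
\]
Formula \eqref{eq:c0} now follows from \eqref{eq:Sigma} and the identities
\begin{gather*}
\tr(SA_tU)=-\frac d{dt}\log\det(I-tUS),\qquad
\tr(SB_tT)=-\frac d{dt}\log\det(I-tTS),\\
A_t^\top SA_t=\frac d{dt}(tSA_t).
\end{gather*}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:mmse}}

Part~(a) is Lemma~\ref{lem:sign}, applied to each component. For part~(b), note that
\[
\E\|\E[\bx_k\mid Y]\|^2=N\,\E R_k,\qquad
\E\|\E[\bx_k\bx_\ell^\top\mid Y]\|_F^2=N^2\,\E[R_kR_\ell].
\]
Within a component, $R_kR_\ell=\widetilde R_k\widetilde R_\ell$. Overlaps in different components are independent, and $\E R_k=0$ on a symmetric component. All moments of $R$ are bounded, so part~(b) follows from part~(a).

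For part~(c), again work in one component. For every polynomial $h$, the difference $\E h(\widetilde R)-\nu_1(h(R^{01}))$ is negligible. It is zero in cases (I) and (II). In case (III), the claim follows from \eqref{eq:half} and the symmetry of $\mu$. The expansions are then instances of \eqref{eq:moments}.

Finally, put $\xi=\sqrt N(\widetilde R-q^N)$. The last assertion of Lemma~\ref{lem:rec} and the moment bounds give $\E[\xi\varphi(\xi)]=\Sigma_1\E[\nabla\varphi(\xi)]+o(1)$ for every monomial $\varphi$. This is the recursion for Gaussian moments, so the method of moments gives the stated limit. \qed

\subsection{Almost Everywhere Regularity}\label{sec:ae}

We prove Proposition~\ref{prop:ae}. Openness is part of Lemma~\ref{lem:var}. The function $d(\tau)=\cD(r,\tau\Lambda;\beta)$ is a maximum of affine functions, and every maximizer at $\tau$ provides a subgradient $\frac14q^\top Sq$. Being convex, $d$ is twice differentiable almost everywhere. We show that all such points, with at most one exception, are regular.

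Suppose there are two maximizers at $\tau$. The potential is supermodular, because its only terms involving two coordinates are nonnegative multiples of $q_k(g)q_\ell(g)$. The coordinatewise minimum $\gamma$ and maximum $\gamma'$ of the two maximizers are therefore distinct maximizers. The fixed point equation gives
\[
(q')^\top Sq'-q^\top Sq=\tau^{-1}(q'+q)^\top(\gamma'-\gamma)>0.
\]
Hence \emph{$d$ is not differentiable where the maximizer is not unique}.

Suppose next that $d$ is differentiable at $\tau$ and that $\tau US$ has spectral radius one. If $q=0$, then $U=\diag(\beta)$, so this can happen for at most one $\tau$. If $q>0$, choose $z\ge0$, $z\ne0$, with $\tau SUz=z$. Moving from $\gamma$ to $\gamma+\eps z$ changes the potential by $O(\eps^3)$. It increases $q^\top Sq$ by $2\eps q^\top z/\tau+O(\eps^2)$. Taking $\eps$ to be a small multiple of $\sqrt u$, we find for small $u>0$ that
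\[
d(\tau+u)\ge d(\tau)+ud'(\tau)+cu^{3/2}.
\]
So $d$ is not twice differentiable at $\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We first show that, for every $\theta$,
\begin{align}\label{eq:lower}
\KL(\theta)\ge N\cD(\theta;\beta^N).
\end{align}
Build the segment \eqref{eq:path} from any maximizer at $\beta^N$. At $t=0$, the entries of $Q^{01}$ are independent and centered. The derivative of $\KL(\theta_t)$ there is thus
\[
\frac N4\big(\E[(Q^{01})^\top SQ^{01}]-q^\top Sq\big)\ge-\frac N4q^\top Sq.
\]
Convexity in $t$ gives \eqref{eq:lower}. It therefore suffices to prove divergence for one component that is not regular. By \eqref{eq:F}, $\cD$ is locally Lipschitz in $\beta$, locally uniformly in $\theta$. Replacing $\beta^N$ by $\beta$ consequently changes $N\cD$ by $O(1)$.

\emph{Several maximizers.}
Let $d_N(\tau)=\KL(r,\tau\Lambda)$, so that $d_N'=\frac N4\E[R^\top SR]$. By Pinsker's inequality, the laws of $(\bx,Y)$ at $\tau=1\pm u$ are within $C\sqrt Nu$ in total variation. Adding a posterior sample increases this bound by a factor of at most three. Convexity and the Cauchy--Schwarz inequality give
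\[
d_N(1+u)+d_N(1-u)-2d_N(1)\le u\big(d_N'(1+u)-d_N'(1-u)\big)\le CNu(\sqrt Nu)^{1/2}.
\]
By Section~\ref{sec:ae}, $d(1+u)+d(1-u)\ge2d(1)+cu$. Together with \eqref{eq:lower}, this yields
\[
2\big(d_N(1)-Nd(1)\big)\ge Nu\big(c-C(\sqrt Nu)^{1/2}\big)-C.
\]
Taking $u$ to be a small multiple of $N^{-1/2}$ shows that the remainder is at least of order $\sqrt N$.

\emph{A unique maximizer with $\rho=1$.}
Build the segment at $\beta$, and put $E_N(t)=\KL(\theta_t)-N\cD(\theta_t;\beta)$. By Lemma~\ref{lem:var}, the second term is affine in $t$, so $E_N$ is convex. Also $|E_N(0)|\le C$. For $t<1$, the point $\theta_t$ is regular, and part~(a) gives
\[
t\liminf_{N\to\infty}E_N(1)\ge\liminf_{N\to\infty}E_N(t)-C\ge c_0(\theta_t)-C',
\]
where $C'$ does not depend on $t$. It remains to check that $c_0(\theta_t)\to\infty$ as $t\uparrow1$.

If $q=0$, then $c_0(\theta_t)=-\frac14\log\det(I-tUS)$, which diverges. If $q>0$, then $V$ is positive definite. Put $M=U^{1/2}SU^{1/2}$, whose spectrum lies in $[-1,1]$ and contains $1$. The trace in \eqref{eq:c0} at $\theta_t$ equals
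\[
\tr\big[U^{-1}(\Omega+4V)\,tM(I-tM)^{-1}\big]\ge\frac c{1-t}-C.
\]
The other terms in \eqref{eq:c0} sum to at least $\frac K4\log(1-t)-C$. Hence $c_0(\theta_t)\to\infty$ in this case as well. \qed

\end{document}
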